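# Necessary and Sufficient Conditions for Error Back Flow Convergence Regardless of Delay and Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounds on a $p$-norm of the weights are known to make the gradient decay in a recurrent network, whatever its delays and connectivity. This paper proves the converse. Consider a library of nonlinear cells with several vector inputs and outputs, such as layers with Finite Impulse Response (FIR) synapses, and all the networks that can be wired from it. If the library is irreducible, then either the gradient explodes at an equilibrium of some finite network, or there are an exponent $p\in[1,\infty]$ and norms on the wires for which every cell is nonexpansive in the $\ell_p$ sense. Every exponent can be forced. This gives the exact convergence threshold of an arbitrary library, and extends the Rota-Strang and Berger-Wang theorems from products of matrices to networks of matrices. We also show that weights exceeding the threshold by a factor $1+\epsilon$ admit an exploding network of $\exp O(\epsilon^{-1}\ln(1/\epsilon))$ cells, and that $\exp\Omega(\epsilon^{-1})$ cells may be needed.

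Keywords - Recurrent neural networks, Gradient decay, Joint spectral radius, Converse small-gain theorem.

## 1 Introduction

Whether the back-propagated error decays or explodes governs both what a recurrent network can learn [5] and how far it must be unfolded in training. For Dynamical Recurrent Neural Networks (DRNN), whose synapses are FIR filters with matrices $\mathbf W^0,\dots,\mathbf W^D$, Aussem [3] proved convergence of the error back flow under the condition $\mu\sum_d\|\mathbf W^d\|_p<1$, where $\mu$ bounds the slope of the activation and $p=1,2,\infty$. The attraction of this test is that it needs no knowledge of the delays or the connectivity. Contraction conditions of the same kind are imposed on graph networks, whose weights must serve on graphs not known in advance [11, 18], and on assemblies of recurrent modules [13].

This leaves open which weights are really safe regardless of delay and connectivity. The question mentions no norm, and one might expect tests much better than norm bounds. We show that there are none, provided that all exponents $p$ and all norms on the individual wires are allowed. The statement concerns the family of all architectures built from given cells. One fixed architecture may well converge without passing the test.

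Section 2 describes the model, and Section 3 the back flow and the sufficient condition. The converse is proved in Section 4, where it is also compared with earlier work. Section 5 bounds the size of the smallest exploding network.

## 2 The Network Model

There are finitely many *types* of signals. A signal of type $\tau$ lies in a finite-dimensional real space $V_\tau$ with Euclidean norm $|\cdot|$. A *cell* is a $\mathcal C^1$ map
$$f:V_{\sigma_1}\times\dots\times V_{\sigma_m}\to V_{\tau_1}\times\dots\times V_{\tau_{m'}},$$
whose arguments and components are its input and output *ports*. A *library* is a family of cells with $m,m'\le K$, for some integer $K\ge2$. We write $\mathcal A$ for the set of the Jacobians of all cells at all points, and assume that it is bounded. Each $A\in\mathcal A$ has blocks $A_{ij}:V_{\sigma_j}\to V_{\tau_i}$.

A *network* consists of finitely many copies of cells, together with wires. A wire joins an output port to an input port of the same type, and has a delay $d\in\{0,\dots,D\}$, where $D$ depends on the network. Each port carries at most one wire, so that branching and summation take place inside the cells. The dynamics are
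$$\mathbf v_k=F(\mathbf u_k),\qquad \mathbf u_k=\sum_{d=0}^D P_d\,\mathbf v_{k-d}+\mathbf i_k. \tag{1}$$
Here $F$ is the direct sum of the cells, $P_d$ transports signals along the wires of delay $d$, and $\mathbf i_k$ is an arbitrary external input. We put $P=\sum_dP_d$. Zero delays make (1) a fixed point equation.

The DRNN of [3] is one copy of the cell
$$f(x_0,\dots,x_D)=(y,\dots,y),\qquad y=g\Big(\sum_{d=0}^D\mathbf W^{d\,T}x_d\Big), \tag{2}$$
whose $d$-th input and output have type $d$ and are joined by a wire of delay $d$. Several copies of (2) form a graph network with shared weights.

Let $r(\cdot)$ denote the spectral radius. The *threshold* of the library is
$$\rho^*(\mathcal A)=\sup\, r(JP), \tag{3}$$
taken over all networks and all block diagonal matrices $J=F'(\mathbf u)$. It depends only on $\mathcal A$, and $\rho^*(t\mathcal A)=t\rho^*(\mathcal A)$ for $t>0$. Every such $J$ occurs at an equilibrium, namely under the constant input $\mathbf i=\mathbf u-PF(\mathbf u)$.

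A *certificate* is an exponent $p\in[1,\infty]$ together with a norm $\nu_\tau$ on each $V_\tau$. It gives a tuple of signals the norm $\|x\|_{p,\nu}=(\sum_j\nu(x_j)^p)^{1/p}$, with the maximum if $p=\infty$. We set
$$\|\mathcal A\|_{p,\nu}=\sup\{\|Ax\|_{p,\nu}:\ A\in\mathcal A,\ \|x\|_{p,\nu}\le1\}.$$
This quantity involves one cell at a time. Since wiring does not increase the norm,
$$\rho^*(\mathcal A)\le\|\mathcal A\|_{p,\nu}. \tag{4}$$

A family of subspaces $U_\tau\subset V_\tau$ is *invariant* if $A_{ij}U_{\sigma_j}\subset U_{\tau_i}$ for all blocks. The set $\mathcal A$ is *irreducible* if the zero family and the full family are the only invariant ones. In general, take a maximal chain $0=U^0\subsetneq\dots\subsetneq U^L=V$ of invariant families. The sets $\mathcal A_1,\dots,\mathcal A_L$ induced on the quotients $U^l_\tau/U^{l-1}_\tau$ are irreducible, and we call them the *factors* of $\mathcal A$. Every $JP$ is block triangular along the chain, so
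$$\rho^*(\mathcal A)=\max_l\rho^*(\mathcal A_l). \tag{5}$$

## 3 The Error Back Flow

Along a trajectory, let $J_k=F'(\mathbf u_k)$. An error $\mathbf e_n$ injected at time $n$ is propagated by
$$\mathbf y_k^n=\mathbf e_k+\sum_{d=0}^D(J_{k+d}P_d)^T\mathbf y^n_{k+d},\qquad 0\le k\le n, \tag{6}$$
with $\mathbf e_k=0$ for $k<n$ and $\mathbf y^n_k=0$ for $k>n$.

**Definition 1 -** *A library is convergent regardless of delay and connectivity if, in every network and along every trajectory, (6) has a unique solution and $\sum_k|\mathbf y^n_k|\le C|\mathbf e_n|$, with $C$ independent of $n$ and $\mathbf e_n$. It is convergent with a margin if this holds after all cells are multiplied by some $t>1$.*

The constant $C$ may depend on the network and the trajectory. At an equilibrium of a network with unit delays, $\mathbf y^n_{n-j}=((JP)^T)^j\mathbf e_n$. Hence the back flow explodes exponentially in some network as soon as $\rho^*>1$.

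The sufficient condition of [3] takes the following form. We write $\|\cdot\|_*$ for the dual of $\|\cdot\|_{p,\nu}$.

**Theorem 1 -** *If $\|\mathcal A\|_{p,\nu}\le\rho<1$, then (1) and (6) are uniquely solvable in every network, and*
$$\big\|(\mathbf y^n_k)_{k<n-sD}\big\|_*\le\frac{\rho^{s+1}}{1-\rho}\,\|\mathbf e_n\|_*\qquad\forall s\ge0. \tag{7}$$

Proof: The map $\mathbf v\mapsto F(P_0\mathbf v+\text{const})$ is a contraction, which settles (1). On sequences $(\mathbf x_k)_{0\le k\le n}$, extended by zero, define $(\mathcal T\mathbf x)_k=J_k\sum_dP_d\mathbf x_{k-d}$. Each emitted value is read at most once, and each input port reads at most one value at a time. So $\mathcal T$ has norm at most $\rho$, the $\ell_p$ sum being taken over ports and times. Equation (6) reads $\mathbf y=\mathbf e+\mathcal T^T\mathbf y$, whence
$$\mathbf y=\sum_{m\ge0}(\mathcal T^T)^m\mathbf e. \tag{8}$$
The $m$-th term vanishes before time $n-mD$, which gives (7). ∎

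## 4 Exact Conditions for Backprop Convergence

The main result is the converse of Theorem 1.

**Theorem 2 -** *(a) Let $\mathcal A$ be irreducible and $\rho>0$. Then $\rho^*(\mathcal A)\le\rho$ **if and only if** some certificate satisfies $\|\mathcal A\|_{p,\nu}\le\rho$.*

*(b) For every library,*
$$\rho^*(\mathcal A)=\max_{l}\ \inf_{1\le p\le\infty}\ \inf_\nu\ \|\mathcal A_l\|_{p,\nu}. \tag{9}$$

*(c) A library is convergent with a margin, regardless of delay and connectivity, if and only if each of its factors has a certificate with $\|\mathcal A_l\|_{p,\nu}<1$.*

The plan is to treat signals as resources that the cells transform. If no network explodes, no stock of signals can be doubled. Outside one case, which leads to $p=\infty$, linear programming duality then gives an additive potential that no cell increases. Invariance under scaling makes this potential homogeneous, and its degree is $p$.

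We use the standard facts that a matrix $T$ of order $N$ satisfies
$$|\mathrm{tr}\,T^j|\le N\,r(T)^j,\qquad r(T)=\limsup_j|\mathrm{tr}\,T^j|^{1/j}. \tag{10}$$

A *cyclic cover* of a network consists of copies of it indexed by $l\in\mathbb Z/q$, in which each wire $w$ runs from copy $l+a_w$ to copy $l$, for some integers $a_w$. It is again a network.

**Lemma 1 -** *Let $P_\kappa$ be obtained from $P$ by multiplying each wire $w$ by a complex number $\kappa_w$ with $|\kappa_w|\le1$. Then $r(JP_\kappa)$ is at most the supremum of the spectral radii of the cyclic covers. In particular, $r(JP_\kappa)\le\rho^*$.*

Proof: Call this supremum $R$, and let $N$ be the order of $JP$. Suppose first that $\kappa_w=\omega^{a_w}$ with $\omega=e^{2\pi i/q}$. An eigenvector $\mathbf v$ of $JP_\kappa$ gives the eigenvector $(\omega^l\mathbf v)_l$ of the cover, with the same eigenvalue. Hence $|\mathrm{tr}(JP_\kappa)^j|\le NR^j$. This trace is a polynomial in $\kappa$. The bound therefore extends to the torus by density, and to the polydisc by the maximum principle. Now apply (10). ∎

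A *list* is a finite sequence of typed signals, and $[x]^m$ is the list of $m$ copies of $x$. A *circuit* is a linear map between lists of prescribed types, composed of the following operations:

1. reorder the entries;
2. multiply an entry by a number in $[-1,1]$;
3. delete an entry, or append a zero of any type;
4. replace entries $x=(x_1,\dots,x_m)$ of suitable types by the entries of $Ax$, where $A\in\mathcal A$.

A *mixture* is a convex combination of circuits with the same input and output types. Its *size* is the largest number of operations 4 in one of these circuits. We write $X\to Y$ if some mixture maps $X$ to $Y$. This relation is transitive, and it implies $(X,Z)\to(Y,Z)$ and $tX\to tY$. By averaging over cyclic shifts, a list of entries of one type can be replaced by as many copies of its mean.

**Lemma 2 -** *If $\rho^*\le1$, no nonzero list satisfies $X\to2X$.*

Proof: We first show that $r(C)\le1$ for every circuit $C$ from a space of lists to itself. By scaling $\mathcal A$ and by continuity of $r$, we may assume $\rho^*<1$.

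Suppose that $CX=zX$ with $X\ne0$ complex and $|z|>1$. Run $C$ on $X$, and feed the last list back to the first with the factor $1/z$. Follow any entry backwards around this loop. There are three possibilities:

- It comes from an output of an operation 4. It then equals that output times a factor of modulus at most 1.
- It comes from an appended zero.
- It can be followed forever. It then collects the factor $1/z$ infinitely often, and is zero.

Operations 1-3 never duplicate an entry, so distinct inputs of operations 4 lead back to distinct outputs. The operations 4 thus form a network whose outputs satisfy $\mathbf v=JP_\kappa\mathbf v$ with $|\kappa_w|\le1$. Moreover $\mathbf v\neq0$, since $X\ne0$. This contradicts Lemma 1.

Now let $T$ be a mixture from a space of dimension $N$ to itself. Each $T^j$ is a convex combination of circuits, so $|\mathrm{tr}\,T^j|\le N$. By (10), $r(T)\le1$. ∎

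**Lemma 3 -** *If $\mathcal A$ is irreducible, there is $c\in(0,1]$ such that $x\to y$ for any two signals, of any types, with $|y|\le c|x|$. Mixtures of bounded size suffice.*

Proof: Let $|x|=1$. Each block $A_{ij}$ is a circuit, so the spans of the sets $\{y\in V_\tau:x\to y\}$ form an invariant family. It contains $x$, and is therefore full. For each $\tau$, there are thus mixtures $T_i$ such that the $T_ix$ form a basis of $V_\tau$. For all $x'$ near $x$, the convex hull of the $\pm T_ix'$ contains a fixed ball centered at 0. Finitely many such neighborhoods cover the unit spheres. ∎

Proof of Theorem 2: (a) One direction is (4). For the other, scale so that $\rho=1$, and fix a unit vector $b$ of some type. Let
$$B_\tau=\{y\in V_\tau:\ [b]^m\to y\ \text{ for some } m\}.$$
These sets are convex and symmetric, and contain the balls of radius $c$. If $x_j\in B_{\sigma_j}$ for all $j$, then $(Ax)_i\in B_{\tau_i}$, because the $x_j$ can be produced from separate copies of $b$. So if all the $B_\tau$ are bounded, their gauges are norms with $\|\mathcal A\|_{\infty,\nu}\le1$, and we are done.

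Otherwise, Lemma 3 shows that $B_\tau=V_\tau$ for every $\tau$. It follows that
$$\text{no list satisfies } X\to(X,b). \tag{11}$$
Indeed, such a list would be nonzero, and repetition would give $X\to[b]^m\to2X$ for large $m$, against Lemma 2.

*An additive potential.* Let $\Omega$ be the disjoint union of the $V_\tau$. For $\phi:\Omega\to[0,\infty]$, let $\phi(X)$ be the sum of $\phi$ over the entries of $X$. Call $\phi$ a *potential* if
$$\phi(b)=1\qquad\text{and}\qquad\phi(Y)\le\phi(X)\ \text{ whenever } X\to Y. \tag{12}$$
Each of these constraints defines a closed subset of the compact space $[0,\infty]^\Omega$. A potential therefore exists if $\phi(b)=1$ is compatible with any finitely many relations $X_s\to Y_s$.

Let $\Omega_0$ be the finite set consisting of $b$ and the entries of these lists. Let $n_s\in\mathbb Z^{\Omega_0}$ count the occurrences of each signal in $Y_s$ minus those in $X_s$. Suppose that the system
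$$\phi\in\mathbb R^{\Omega_0},\qquad\phi\ge0,\qquad\phi(b)=1,\qquad\langle n_s,\phi\rangle\le0\quad\forall s$$
has no solution. By Farkas' lemma, there are $\lambda_s\ge0$ such that $\sum_s\lambda_sn_s$ is nonnegative in every coordinate and at least 1 at $b$. The data are integers, so the $\lambda_s$ may be taken rational, and then integer. Let $X$ be the concatenation of $\lambda_s$ copies of each $X_s$, and form $Y$ likewise. Then $X\to Y$, and $Y$ contains all the entries of $X$, with multiplicity, and an extra $b$. This contradicts (11). Hence potentials exist.

*Homogeneity.* Every potential is finite, because $[b]^m\to y$ gives $\phi(y)\le m$. The potentials therefore form a nonempty compact convex subset of the locally convex space $\mathbb R^\Omega$. By operations 2 and 3, a potential is even, nondecreasing along rays, and zero at each origin. By averaging, signals of the same type satisfy
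$$2\phi\big(\tfrac{x+y}2\big)\le\phi(x)+\phi(y). \tag{13}$$
In particular, $\phi(2b)\ge2$.

Since $X\to Y$ implies $2X\to2Y$, the continuous map $\phi\mapsto\phi(2\,\cdot)/\phi(2b)$ sends potentials to potentials. By the Schauder-Tychonoff theorem, it has a fixed point $\phi$. Define $p\in[1,\infty)$ by $2^p=\phi(2b)$, so that $\phi(2x)=2^p\phi(x)$ for all $x$. Put
$$\psi(x)=\int_1^2t^{-p}\phi(tx)\,\frac{dt}t .$$
The integral exists by monotonicity along rays, and $\psi(b)>0$. The function $t^{-p}\phi(tx)$ is unchanged by $t\mapsto2t$, so $\psi(\lambda x)=|\lambda|^p\psi(x)$ for all real $\lambda$. The inequalities in (12) and (13) pass to $\psi$.

*The norms.* By Lemma 3,
$$c^p\psi(b)|x|^p\le\psi(x)\le c^{-p}\psi(b)|x|^p.$$
On each $V_\tau$, the function $\psi$ is locally bounded and midpoint convex, hence convex. So $\nu=\psi^{1/p}$ is positive away from 0, is absolutely homogeneous, and has a convex unit ball. It is a norm. The relation $x\to Ax$ now reads
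$$\sum_i\nu((Ax)_i)^p\le\sum_j\nu(x_j)^p,$$
which proves (a).

(b) Combine (a) with (5).

(c) By (b), the stated condition means $\rho^*<1$. If the library converges with margin $t$, then $t\rho^*\le1$ by the remark following Definition 1.

Conversely, since $\rho^*<1$ persists under a small scaling, it is enough to show that it implies convergence. Fix a network, a number $\rho\in(\rho^*,1)$, and for each factor a certificate of norm at most $\rho$. Restrict the operator $\mathcal T$ of Theorem 1 to $mD+1$ consecutive time steps. It then acts on $O(m)$ signals, and is block triangular along the invariant chain. By comparison of $\ell_p$ with $\ell_2$, a product of $j$ diagonal blocks of the same factor has Euclidean norm $O(m)\rho^j$. The off-diagonal blocks have norm $O(1)$, and occur at most $L-1$ times in any nonzero term of the expansion of $\mathcal T^m$. So the restricted $\mathcal T^m$ has norm $O(m^{2L}\rho^m)$, uniformly in the trajectory.

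Applied to a single time step, the same estimate shows that $\mathbf I-J_kP_0$ is invertible, so (6) has a unique solution. The $m$-th term of (8) is supported on $mD+1$ time steps. Hence (8) converges, and $\sum_k|\mathbf y^n_k|\le C|\mathbf e_n|$. ∎

Part (a) passes from local to global information. If no linearized equilibrium of any network is exponentially unstable, then the nonlinear cells of an irreducible library are globally nonexpansive for one certificate.

For standard recurrent networks, Theorem 2 classifies all tests that ignore connectivity. A test is the class of the matrices $\mu\mathbf W^T$ that it accepts. We ask that it accept two accepted networks placed side by side, and that its verdict be unaffected by permuting the columns.

**Corollary 1 -** *Let $\mathcal C$ be a class of real square matrices, closed under direct sums and under right multiplication by permutation matrices. If $r(W)\le1$ for all $W\in\mathcal C$, then there is one $p\in[1,\infty]$ such that $\|W\|_p\le1$ for all $W\in\mathcal C$. The maximal classes of this kind are exactly the classes $\{W:\|W\|_p\le1\}$.*

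Proof: Regard finitely many members of $\mathcal C$ as linear cells on one scalar type. This library is irreducible. If all the ports of a network are wired, then $JP\in\mathcal C$, and the same holds for its cyclic covers. Any other network is obtained from a fully wired one by setting some $\kappa_w=0$. Lemma 1 gives $\rho^*\le1$, and Theorem 2 gives a common exponent. The closed sets $\{p:\|W\|_p\le1\}$ in the compact interval $[1,\infty]$ thus have the finite intersection property, and so have a common point.

Each class $\{W:\|W\|_p\le1\}$ satisfies the hypotheses. It contains
$$2^{-1/p}\begin{pmatrix}1&0\\1&0\end{pmatrix}\quad\text{and}\quad 2^{1/p-1}\begin{pmatrix}1&1\\0&0\end{pmatrix},$$
whose $p'$-norms are $2^{\pm(1/p'-1/p)}$. So none of these classes contains another. ∎

- **Related results** - When all cells have one input and one output, networks are unions of paths and cycles, and $p$ plays no role. Theorem 2 then reduces to the description of the joint spectral radius by norms [17] and by periodic products [6], with an extremal norm in the irreducible case [4]. See [8] for several types. These are the closest results known to us, and they do not cover branching or merging.

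  The converse small-gain theorems [12, 20] show that a scaled $\ell_\infty$ or $\ell_2$ bound is necessary for stability against all structured perturbations that are contractive in that same norm. The similarity theorem of [19] likewise starts from a prescribed operator space. Here the adversary can only reconnect wires, and the exponent is part of the conclusion. The recent matrix inequalities of [10] concern Euclidean contraction of one fixed network.

  That $\ell_p$ norms can emerge from symmetry is known from Krivine's theorem [14] and from the characterization of multiplicative symmetric norms in [2]. Both start from a norm, whereas we start from the spectra of finite networks. The use of additive potentials to describe conversions is borrowed from thermodynamics and resource theories [9, 15]. The fixed point step is the classical Krein-Rutman device, and averaging over dilations follows [16]. The spectra of cyclic covers are standard [1].

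- **FIR synapses** - For the cell (2), a certificate with finite $p$ is an inequality
$$\sum_{d=0}^D\nu_d\Big(\mathbf G'\sum_{j=0}^D\mathbf W^{j\,T}x_j\Big)^p\le\rho^p\sum_{d=0}^D\nu_d(x_d)^p,$$
  valid for all attainable slope matrices $\mathbf G'$. The condition of [3] supplies a certificate with $p=\infty$ and all $\nu_d$ equal. It can be conservative by a factor $\sqrt D$, whichever operator norm is used.

  To see this, let $h_1^T,\dots,h_D^T$ be the rows of an orthonormal Hadamard matrix, and let $h_0=0$ and $\mathbf W^0=0$. For $d\geq1$, let $\mathbf W^{d\,T}$ have $h_d^T$ as its $d$-th row and zeros elsewhere. Each of these matrices has an eigenvalue $\pm D^{-1/2}$, so $\sum_d\|\mathbf W^d\|\ge\sqrt D$. Yet $p=2$ and $\nu_d(x)^2=(h_d^Tx)^2+\delta|x|^2$, with $\delta\to0$, give $\rho^*\le\mu$.

- **Variable delays** - The threshold also matters for a single DRNN. Suppose that $\rho^*>1$ for the cell (2). By Lemma 1, some fully wired network of $M$ copies with unit delays explodes. Let one cell perform step $k$ of copy $m$ at time $kM+m$. A wire from copy $m$ to copy $m'$ becomes a delay $M+m'-m\ge1$. So one cell explodes under periodic inputs and periodic delays which deliver each value exactly once. Conversely, the proof of Theorem 1 applies to all such schedules with bounded delays. This is a counterpart of the Chazan-Miranker theorem [7], where values may be read repeatedly and a weighted maximum norm is decisive.

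- **Number of back-propagations** - For an irreducible library with $0<\rho^*<1$, the bound (7) holds with $\rho=\rho^*$. Unfolding over $sD$ steps therefore gives the back flow with relative error $\rho^{*\,s+1}/(1-\rho^*)$ in the norm $\|\cdot\|_*$, in networks of any size. No smaller exponential rate holds for all networks, as one sees by giving all the wires in (3) the delay $D$.

- **Numerical examples** - A scalar splitter $x\mapsto a(x,\dots,x)$ with $K$ outputs has norm $aK^{1/p}$. An adder $x\mapsto a'\sum_{j\le K}x_j$ has norm $a'K^{1-1/p}$. Take one type, $K=256$, $a=1/4$ and $a'=1/64$. Then $\rho^*=1$, attained only at $p=4$, while the best of $p=1,2,\infty$ gives 4.

  Now put the splitter and the adder on different types, with $a=a'=1/2$. The two factors have exponents $\infty$ and $1$, and $\rho^*=1/2$. Add cells that convert each type into the other with gain $\delta\in(0,1/2]$. The library becomes irreducible, and $\rho^*=8$ however small $\delta$ is. Arbitrarily weak coupling of two safe libraries can thus be unsafe.

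## 5 Size of an Exploding Network

Consider a network with positive delays. We say that it *explodes* if its linearization at some equilibrium has a solution $\zeta^k\mathbf v$ with $|\zeta|>1$ and $\mathbf v\ne0$. The back flow, which is the transposed impulse response, then grows exponentially.

**Theorem 3 -** *Let $\mathcal A$ be irreducible with $\rho^*=1$, and let $0<\epsilon\le1/4$. Let $M(\epsilon)$ be the least number of cells in an exploding network over $(1+\epsilon)\mathcal A$. Then*
$$\ln M(\epsilon)\le C_{\mathcal A}\,\epsilon^{-1}\ln(1/\epsilon). \tag{14}$$
*There is such a library, with four linear cells, for which*
$$M(\epsilon)\ge\tfrac12\,2^{1/\log_2(1+\epsilon)}. \tag{15}$$

Proof of (14): All constants depend only on $\mathcal A$. Here $\|\cdot\|_p$ is the $\ell_p$ sum of the Euclidean norms, and $\beta\ge2$ bounds $\|A\|_1$ and $\|A\|_\infty$ on $\mathcal A$. The unit vector $b$ and the constant $c$ are as in Section 4. For an integer $n\ge2$, choose a network over $\mathcal A$, of any size, such that $S=(JP)^n$ has $r(S)\ge1/2$.

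*Step 1: signals of uniform amplitude.* For nonempty sets $I,O$ of output ports, let $\gamma(I,O)$ be the maximum of $\sum_{o\in O}|(Sx)_o|$ over all $x$ supported on $I$ with $\|x\|_\infty\le1$. Then $\gamma\le\beta^n\min(|I|,|O|)$. Put $\bar\gamma=\gamma/|O|$ and $\Delta=\ln(|O|/|I|)$. We claim that for every $\theta\in[0,1]$, some pair $(I,O)$ satisfies
$$|\Delta|\le n\ln K,\qquad \bar\gamma\,e^{\theta\Delta}\ge c_1n^{-2}. \tag{16}$$

First let $1/n\le\theta\le1-1/n$, and set $p=1/\theta$ and $q=1/(1-\theta)$. Let $H$ be the maximum over all pairs of $\bar\gamma e^{\theta\Delta}=\gamma/(|I|^\theta|O|^{1-\theta})$. Take $x,y$ with $\|x\|_p=\|y\|_q=1$ and $\langle y,Sx\rangle\ge1/2$. Rank the entries of $x$ by decreasing norm, and group those of rank in $[2^a,2^{a+1})$. Let $\xi_a$ be $2^{a/p}$ times the largest norm in group $a$. Then $\sum_a\xi_a^p\le2$. Define $\xi'_a$ likewise from $y$ and $q$. The two bounds on $\gamma$ and Hölder's inequality give
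$$\frac12\le\sum_{a,a'}\xi_a\xi'_{a'}\min\big(H,\beta^n2^{-|a-a'|/n}\big)\le2\sum_{j\in\mathbb Z}\min\big(H,\beta^n2^{-|j|/n}\big).$$
For a large constant $C$, the terms with $|j|>Cn^2$ contribute at most $1/8$ to the last sum. Hence $H$ is at least a constant times $n^{-2}$.

In a maximizing pair, every port of either set is linked to the other set by a nonzero block of $S$, since otherwise its removal would increase the ratio. Each block row and block column of $S$ has at most $K^n$ nonzero blocks, so $|\Delta|\le n\ln K$. Finally, moving $\theta$ by at most $1/n$ changes $e^{\theta\Delta}$ by a factor at most $K$. This proves (16) on all of $[0,1]$.

*Step 2: compression.* We claim that there is an integer $m_0=e^{O(n)}$ such that, for every pair in (16) and every $m\ge m_0$,
$$[b]^m\to\big[\tfrac14c^2\bar\gamma\,b\big]^{m'},\qquad m'=\lceil me^\Delta\rceil, \tag{17}$$
by a mixture of size $me^{O(n)}$.

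Let $x$ attain $\gamma$, and unfold the computation of $Sx$ into stages of nodes. Stage 0 has a source emitting $x_i$ for each $i\in I$. Stage $t\in\{1,\dots,n\}$ has the cells that receive a nonzero value in the $t$-th application of $JP$. Stage $n+1$ has a sink receiving $(Sx)_o$ for each $o\in O$. Each stage has at most $K^n|I|$ nodes, and all values have norm at most $\beta^n$. Distinct ports that receive nonzero values are fed by distinct ports of the preceding stage.

Partition the possible values of each type into boxes of diameter at most $\delta\le1$, with zero in a box of its own. Say that two nodes of a stage are of the same *kind* if they have the same port types and their corresponding input and output values lie in the same boxes. A stage has at most $Q=(\beta^n/\delta)^{O(1)}$ kinds. Let $\lambda=m/|I|$. Replace the $N$ nodes of each kind by $\lfloor\lambda N\rfloor$ copies of one of them, and call its values the *nominal* values of the copies.

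Before this replacement, each nonzero box had at least as many emitting ports at stage $t$ as receiving ports at stage $t+1$. Scaling by $\lambda$ preserves this, and rounding down loses at most $KQ$ emitting ports per stage. So all but $KQ$ of the receiving ports with nonzero nominal value can be wired to distinct emitting ports in the same box. Feed all other receiving ports with zero, and let the sources emit their nominal values.

Measure the deviation from the nominal values in the norm $\|\cdot\|_1$. Each layer of cells multiplies it by at most $\beta$, and each layer of wires adds at most
$$\eta=K^{n+1}m\delta+KQ\beta^n .$$
The deviation at the sinks is therefore at most $(n+1)\beta^n\eta$. Their nominal values have total norm at least $\lambda\gamma-\eta$. By (16), $\lambda\gamma=m\bar\gamma e^\Delta\ge mc_1n^{-2}K^{-n}$. We may thus choose $\delta=e^{-O(n)}$, and then $m_0=e^{O(n)}$ with $m_0\ge K^n$, so that $(n+2)\beta^n\eta\le\lambda\gamma/2$ for all $m\ge m_0$. The actual values at the sinks then have total norm at least $\lambda\gamma/2$.

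There are at most $m$ sources and at most $m'\le2\lambda|O|$ sinks. By Lemma 3, turn $[b]^m$ into $c$ times the source values. Run the circuit, and turn each resulting value $w$ into $c|w|b$. Pad with zeros to length $m'$, average, and scale down. This gives (17).

*Step 3: amplification.* Pass to $(1+\epsilon)\mathcal A$. The mixtures of Lemma 3 remain available through operation 2, and the $n$ layers of cells gain a factor $(1+\epsilon)^n$. We obtain finitely many *moves* $(\Gamma,\Delta)$, meaning that $[b]^m\to[\Gamma b]^{\lceil me^\Delta\rceil}$ for all $m\ge m_0$, by mixtures of size $me^{O(n)}$. Choose $n=\lceil C\epsilon^{-1}\ln(1/\epsilon)\rceil$ with $C$ large. By (16), every $\theta\in[0,1]$ then has a move with
$$\Gamma e^{\theta\Delta}\ge2. \tag{18}$$

Let $\Theta_+$ and $\Theta_-$ be the sets of $\theta\in[0,1]$ for which (18) holds with $\Delta\ge0$ and with $\Delta\le0$, respectively. They are closed and cover $[0,1]$. If $0\in\Theta_+$, deleting the surplus entries gives the move $(2,0)$. If $1\in\Theta_-$, padding and averaging gives the same move. Otherwise both sets are nonempty, so they meet. In every case there are one $\theta$ and two moves, with $\Delta_+\ge0\ge\Delta_-$, that both satisfy (18).

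Start with $b\to[b/m_0]^{m_0}$. To the current list $[ab]^m$, apply the first move if $m<K^nm_0$, and the second otherwise. Then $m$ stays in $[m_0,K^{2n}m_0]$, while $am^\theta$ at least doubles at each move. For any constant $\Lambda$, after $O(n)$ moves and a deletion we obtain $b\to\Lambda b$, by a mixture $T$ of size $e^{O(n)}$.

*Step 4: closing the loop.* Let $N$ now be the dimension of the space containing $b$. By Newton's identities, the inequalities $|\mathrm{tr}\,T^j|\le N$ for $1\le j\le N$ would bound $r(T)$ in terms of $N$ alone. Take $\Lambda$ above this bound. Then some circuit of size $s=e^{O(n)}$ has a trace of modulus greater than $N$. The trace is affine in each multiplier used in operation 2, so we may take all these multipliers to be $\pm1$. The circuit then has an eigenvalue $z$ with $|z|>1$.

Close it as in Lemma 2, and number its cells $1,\dots,s$ in order of use. Their outputs $\mathbf v(i)$ are not all zero. A wire from cell $i$ to cell $i'$ carries a factor $\pm z^{-j}$ with $j\ge0$, and $j\ge1$ unless $i'>i$. Give it the delay $i'-i+js\ge1$, and let $\zeta^s=z$. The signals $\zeta^{k-i}\mathbf v(i)$ solve the linear network with these delays and signs. To remove the signs, take two copies carrying opposite signals, and let the negative wires cross between them. This network has $2s$ cells and explodes. ∎

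Proof of (15): Take two scalar types. The cells are the splitter $x\mapsto(x,x)/\sqrt2$ on type 1, the adder $(x,y)\mapsto(x+y)/\sqrt2$ on type 2, and a converter $x\mapsto x/2$ in each direction. This library is irreducible. The splitter and the adder have norms $2^{\pm(1/p-1/2)}$, so $\rho^*=1$ by Theorem 2.

Multiply the cells by $1+\epsilon=2^{\alpha/2}$, where $0<\alpha<1$. An exploding network with $M$ cells yields a nonzero solution of $\mathbf v=JP_\kappa\mathbf v$ with $|\kappa_w|\le1$. Let $E_\tau$ be the sum of the squared moduli of the converter outputs of type $\tau$.

A signal of type 1 that does not descend from a converter is zero, since it leads back to a free port or to a cycle of gain less than 1. The other signals of type 1 form binary trees rooted at the converters. At depth $j$, the squared modulus is at most $(2^{-j})^{1-\alpha}$ times that at the root. At most $M$ leaves of a tree enter converters, and their depths satisfy $\sum2^{-j}\le1$. By Hölder's inequality, $\sum(2^{-j})^{1-\alpha}\le M^\alpha$. Therefore
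$$E_2\le\tfrac14(2M)^\alpha E_1.$$

The adders upstream of the converters from type 2 to type 1 also form disjoint binary trees. The Cauchy-Schwarz inequality and the same estimate give $E_1\le\frac14(2M)^\alpha E_2$.

If $(2M)^\alpha<4$, then $E_1=E_2=0$. Only the adders can then carry nonzero signals. They are strict $\ell_1$ contractions, so $\mathbf v=0$, a contradiction. Hence $2M\ge4^{1/\alpha}$, which is (15). ∎

In this example, weights one percent above the threshold are harmless in every network of fewer than $2^{68}$ cells. The threshold therefore cannot in general be located by simulating small networks, although (9) gives it at once.

## 6 Conclusion

The error back flow converges with a margin for all delays and connectivities exactly when each irreducible factor of the library is a strict contraction for some $\ell_p$ sum of norms. The exponent is dictated by the cells, and can take any value in $[1,\infty]$. Above the threshold, the smallest exploding network has $\exp(\epsilon^{-1+o(1)})$ cells in the worst case. We have not determined whether the logarithm in (14) can be removed, nor the threshold when the wiring is restricted to undirected graphs.
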